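# The optimal amount of presmoothing in multivariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is presmoothed by choosing a partition with $M$ cells before the data are seen and keeping only the cell frequencies. We find the order of the minimax $L_2$ risk, optimized over all fixed or random partitions, for anisotropic Besov classes with direction-dependent integrability. Let $\sigma$ and $q$ be the effective smoothness and integrability, with $q(2\sigma+1)>2$. The number of cells needed to keep the full-data rate is of order $n^{1/(2\sigma+1)}$ when $q(\sigma+1)>2$, and of order $n^{4/(q(2\sigma+1))-1}\log n$ when $q(\sigma+1)<2$. Rectangular partitions can require polynomially more cells. We construct one partition and one estimator which adapt to all these classes, and we determine the price of choosing the partition without knowing the anisotropy.

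**Mathematics Subject Classifications:** 62G07, 62C20

**Key Words:** adaptive estimation, anisotropic smoothness, binned data, hashing, presmoothing.

# 1 Introduction

We study how coarsely a multivariate sample may be binned without loss in the rate at which its density can be estimated.

For spatially homogeneous densities with known smoothness the answer is classical: a regular histogram with $k_n=n^{1/(2\sigma+1)}$ cells is rate optimal. Inhomogeneous densities have narrow features at unknown places, and a grid must be fine everywhere in order to record them. Klemelä (2006) analyzed a dyadic histogram computed from a grid with $n^a$ cells. He proved that it attains the minimax rate up to a logarithmic factor when

$$
\max_l\ \frac{\sigma}{2\sigma+1}\,\frac1{\sigma-(1/p_l-1/2)_+}<a<1, \tag{1}
$$

where $p_l$ is the integrability index in direction $l$. This condition is only sufficient, and the shape of the grid depends on the unknown smoothness.

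We determine the optimal amount of presmoothing, allowing cells of any shape. There are three main findings.

First, moderate inhomogeneity costs nothing. If $q(\sigma+1)>2$, then $O(k_n)$ cells, chosen without looking at the data, give the exact minimax rate. The cells are unions of many small rectangles scattered at random over the cube.

Second, if $q(\sigma+1)<2$, then polynomially more cells are necessary, and we find their number up to a constant factor. The exponent cannot be lowered even by choosing a new partition for each observation in the light of the earlier records.

Third, unknown anisotropy has a precise price. With $M$ cells the sample size is in effect multiplied by $\{\log(M/k_n)/\log n\}^{d-1}$.

The closest earlier work falls into three groups.

1. *Anisotropic classes.* Dyadic trees were analyzed by Donoho (1997), Klemelä (2006), Akakpo (2012), and Xu, Ghosh and Tan (2026). Akakpo removed the logarithmic factor when the $p_l$ are equal and gave sufficient conditions on the finest resolution. Kerkyacharian, Lepski and Picard (2001) and Goldenshluger and Lepski (2014) treated unequal $p_l$ with kernels. Our condition (6) describes the interior of their dense zone, for compactly supported densities. We use tensor product wavelets as in Neumann (2000) and level-dependent thresholds as in Delyon and Juditsky (1996).

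2. *Binned and hashed data.* Hall and Wand (1996) studied the effect of a grid on kernel estimators. Our cells implement the CountSketch of Charikar, Chen and Farach-Colton (2004). Sketches were used to recover Haar coefficients by Gilbert, Kotidis, Muthukrishnan and Strauss (2001), and to store histograms by Desai, Coleman and Shrivastava (2021). Our universal partition also uses the family of grids behind sparse grids (Bungartz and Griebel, 2004).

3. *Quantized observations.* Barnes, Han and Özgür (2020) and Acharya, Canonne, Singh and Tyagi (2021) restrict each observation to a few bits. The latter paper gives rates, up to logarithmic factors, for univariate Besov classes. It finds a change of regime where the loss exponent equals $p(s+1)$, as Butucea, Dubois, Kroll and Saumard (2020) did under local privacy. Our boundary $q(\sigma+1)=2$ is the counterpart of theirs, and we borrow from this literature the idea of bounding the trace of the information. These models allow different quantizers for different observations, so they do not reduce the sample to $M$ frequencies.

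Section 2 defines the partitions and the estimators. Section 3 states the results and proves the upper bounds. Lower bounds are proved in Appendix A, and auxiliary lemmas in Appendix B.

# 2 Estimators

## 2.1 Presmoothing schemes

Let $X^1,\dots,X^n$, $n\ge3$, be i.i.d. with density $f$ on $[0,1)^d$. We write $|Q|$ for the volume of a set $Q$, and $|j|=j_1+\dots+j_d$ for $j\in\{0,1,\dots\}^d$. *Grid $j$* has $2^{j_l}$ equal intervals in direction $l$.

**Definition 1** (Scheme.) *A scheme with $M$ cells is a partition $\mathcal Q$ of $[0,1)^d$ into at most $M$ Borel sets, either fixed or drawn at random independently of the sample. An estimator based on the scheme is a function of this draw and of the frequencies $n_Q=\#\{i:X^i\in Q\}$, $Q\in\mathcal Q$.*

**Mixtures.** Several partitions can share one sample. Let $\mathcal Q_1,\mathcal Q_2,\dots$ be finitely many partitions, with weights $w_1,w_2,\dots$ of sum at most one. Suppose that all their cells are unions of dyadic cubes of side $2^{-b}$. We always take $b\ge(\log n)^2$, and so large that the Haar functions used in the construction are constant on these cubes.

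Cut each cube into slabs of relative volumes $w_1,w_2,\dots$, and give the $\nu$th slab the *label* $\nu$. The cells of the mixture are the sets
$$\{x\in Q: x\text{ has label }\nu\},\qquad Q\in\mathcal Q_\nu,$$
together with the unlabelled remainder, if there is one. When $f$ is constant on the cubes, the label of an observation is independent of its cube and equals $\nu$ with probability $w_\nu$.

## 2.2 Series estimator

**Haar blocks.** Let $E^l_i$ average a function, in the variable $x_l$, over dyadic intervals of length $2^{-i}$, and put $E^l_{-1}=0$. The operators
$$\Delta_j=\prod_{l=1}^d\big(E^l_{j_l}-E^l_{j_l-1}\big)$$
are mutually orthogonal projections whose sum is the identity on $L_2$. We have
$$\Delta_jf=\sum_{i=1}^{K}\theta_i\phi_i,\qquad \theta_i=K\int f\phi_i,\qquad K=K_j\le2^{|j|}.$$
Here each tensor Haar function $\phi_i$ equals $\pm1$ on a rectangle of volume $1/K$ and zero elsewhere. These rectangles tile the cube. We call $\Delta_jf$ *block $j$*.

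**Sketch of a block.** Fix a weight $w$, an integer $N\ge1$, and an odd integer $D$. Divide $\{1,\dots,K\}$ uniformly at random into $N$ groups whose sizes differ by at most one, and draw independent fair signs $\zeta_i$. The sets
$$Q_{G,\pm}=\Big\{x:\sum_{i\in G}\zeta_i\phi_i(x)=\pm1\Big\},\qquad G\text{ a group},$$
form a partition with at most $2N$ cells. Put it into the mixture with weight $w/D$. From its frequencies compute
$$Y_i=\frac{DK}{wn}\,\zeta_i\,(n_{G,+}-n_{G,-}),\qquad i\in G. \tag{2}$$

A *sketch* consists of $D$ independent repetitions of this construction, so it has at most $2DN$ cells. Let $\bar Y_i$ be the median of the $D$ values of $Y_i$. Define
$$\hat f_{j,\lambda}=\sum_i\bar Y_i\,1\{|\bar Y_i|>\lambda\}\,\phi_i\quad(0<\lambda\le1),\qquad \hat f_{j,\lambda}=0\quad(\lambda>1).$$

Suppose instead that the mixture contains grids $J\ge j$ of total weight $w$. We can then compute $K/(wn)$ times the sum of $\phi_i$ over the observations with these labels. This amounts to a sketch with $D=1$ and $N=K$, and we say that the block is *observed directly*.

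Denote
$$T_j(\lambda)=\int\min\{(\Delta_jf)^2,\lambda^2\}.$$

**Lemma 1** *Let $f\le B$ be constant on the cubes of the mixture and let $1\le q\le2$. Put*
$$v=\frac{DK\lceil K/N\rceil}{wn},\qquad u=16\,(K/N)^{1/q}\,\|\Delta_jf\|_q\,1\{N<K\}.$$
*Assume $D\ge5$ if $N<K$. For $\lambda\ge\max(\sqrt v,u)$,*
$$E\|\hat f_{j,\lambda}-\Delta_jf\|_2^2\le C\Big\{T_j(\lambda)+D\lambda^2e^{-c\lambda^2/v}+\lambda^2(u/\lambda)^{D/2}\Big\}, \tag{3}$$
*where $c,C>0$ depend only on $B$. For $\lambda>1$ the first term suffices.*

The proof is in Appendix B. Our density estimators are sums of block estimators, truncated to $[0,n]$.

## 2.3 A universal scheme

**Definition 2** (Universal scheme.) *Let $2\le M\le n$. The scheme is the mixture of two independent copies of the following collection.*

1. *All grids $J$ with $|J|=m_1$, each with weight $1/(4H_1)$. Here $H_1=\binom{m_1+d-1}{d-1}$, and $m_1$ is the largest integer with $H_12^{m_1}\le M/4$.*

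2. *A sketch of every block with $m_1<|j|\le m_2=\lfloor\frac12\log_2(nM)\rfloor$. If $H_2$ is the number of these blocks, the parameters are*
$$w=\frac1{4H_2},\qquad D=2\lceil\log n\rceil+3,\qquad N=\Big\lfloor \frac{M}{8DH_2}\Big\rfloor.$$

This scheme has at most $M$ cells, and blocks with $|j|\le m_1$ are observed directly.

**Definition 3** (Universal estimator.) *For each $|j|\le m_2$, compute from the first copy the candidates $0$ and $\hat f_{j,\lambda}$, where $\lambda=2^{-i}$ and $0\le i\le\log_2n$.*

*Compute $\tilde f_j=\sum_iY_i\phi_i$ from the second copy, using direct observation or a single repetition. In (2) replace $n$ by $2n_2$, where $n_2$ is the number of observations labelled in that copy.*

*Choose the candidate nearest to $\tilde f_j$ in $L_2$. The estimator $\hat f_{n,M}$ is the sum of the chosen candidates, truncated to $[0,n]$.*

If $M<4$, $N=0$ or $n_2=0$, put $\hat f_{n,M}=1$. The scheme and the estimator depend only on $d$, $n$ and $M$.

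# 3 Rates of convergence

We use the classes of Klemelä (2006). Let $s\in(0,1]^d$, $p\in[1,\infty]^d$, $L>0$ and $B>1$. The class $\mathcal F=\mathcal F_{sp}(L,B)$ consists of the densities $f\le B$ such that
$$\|f(\cdot+he_l)-f\|_{p_l}\le Lh^{s_l},\qquad 0<h<1,\quad l=1,\dots,d. \tag{4}$$
Here $e_l$ is the $l$th unit vector, and the norm is taken over the points of the cube with $x_l<1-h$. Define
$$\frac1\sigma=\sum_l\frac1{s_l},\qquad \frac1q=\sum_l\frac{\sigma}{s_lp_l},\qquad r=\frac{\sigma}{2\sigma+1},\qquad k_n=n^{1/(2\sigma+1)}. \tag{5}$$
We assume throughout that
$$q(2\sigma+1)>2. \tag{6}$$
This is weaker than Klemelä's assumption that $\sigma>(1/p_l-1/2)_+$ for every $l$.

Constants $c,C$, and those implied by $\asymp$, may depend on $d,s,p,L,B$ but not on $n$ or $M$.

**The results.** Let $\mathcal R(n,M)$ be the infimum of $\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2$ over all schemes with $M$ cells and all estimators based on them. The expectation includes the draw of the scheme. Put
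$$\rho(n,M)=n^{-2r}+M^{-2\sigma}+\Big(\frac{\log n}{nM}\Big)^{\sigma q/2},$$
where the last term is zero if $q=\infty$, and put
$$a_*=\max\Big\{\frac1{2\sigma+1},\ \frac4{q(2\sigma+1)}-1\Big\}<1 .$$

**Theorem 1** *If $q(\sigma+1)\ne2$, then*
$$\mathcal R(n,M)\asymp\rho(n,M),\qquad 2\le M\le n.$$
*In particular, $\mathcal R(n,M_n)=O(n^{-2r})$ if and only if $M_n$ is at least of order*
$$\begin{cases}n^{1/(2\sigma+1)},& q(\sigma+1)>2,\\[2pt] n^{4/(q(2\sigma+1))-1}\log n,& q(\sigma+1)<2.\end{cases}$$
*The bound $\mathcal R(n,M)\ge c\rho(n,M)$ holds also when $q(\sigma+1)=2$.*

**Theorem 2** *Let $2\le M\le n$. The universal estimator satisfies*
$$\sup_{f\in\mathcal F}E\|\hat f_{n,M}-f\|_2^2\le C(\log n)^C\rho(n,M). \tag{7}$$
*There is a constant $C_0$ such that, when $M\ge n^{a_*}(\log n)^{C_0}$,*
$$\sup_{f\in\mathcal F}E\|\hat f_{n,M}-f\|_2^2\le C\big(n\,\eta^{d-1}\big)^{-2r},\qquad \eta=\frac{\log(M/k_n)}{\log n}. \tag{8}$$

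Thus with $M=\lfloor n^a\rfloor$, $a\le1$, one scheme and one estimator attain $n^{-2r}$, without a logarithmic factor, on every class with $a_*<a$. No scheme of this size does so on any class with $a_*>a$.

The factor $\eta^{d-1}$ cannot be improved.

**Theorem 3** *Let $d\ge2$ and fix $\sigma<1/d$. Take any sequence of schemes with $M_n$ cells, where $k_n\log n\le M_n\le n$, and define $\eta_n$ as in (8). For almost every $s$ on the surface $\{s\in(0,1]^d:\sum_l1/s_l=1/\sigma\}$, and for all $p,L,B$,*
$$\limsup_{n\to\infty}\ \big(n\,\eta_n^{d-1}\big)^{2r}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_{sp}(L,B)}E\|\hat f-f\|_2^2>0 .$$
*The infimum is over estimators based on the $n$th scheme, and these may depend on $s$.*

In particular, every sequence of schemes with $k_nn^{o(1)}$ cells misses the minimax rate for almost every anisotropy.

Two further results describe the effect of restricting and of enlarging the set of schemes.

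**Proposition 1** (Rectangular cells.) *Let $d\ge2$ and $p_l\le2$ for all $l$. If the cells must be rectangles with sides parallel to the axes, the minimax risk is of order $n^{-2r}+M^{-\sigma q}$, and a fixed grid attains it. The rate $n^{-2r}$ then needs of order $n^{2/(q(2\sigma+1))}$ cells.*

**Proposition 2** (Sequential choice.) *Suppose that each $X^i$ is recorded only through its cell in a partition with at most $M$ cells, and that this partition may be random and depend on the earlier records. Every estimator then has maximal risk at least*
$$c\big\{(nM)^{-\sigma/(\sigma+1)}+(nM)^{-\sigma q/2}\big\}.$$
*Hence the rate $n^{-2r}$ still requires $M\ge cn^{a_*}$.*

**Remark 1** (An example.) Let $d=2$, $s=(1,1)$ and $p_1=p_2$. The exponent $a$ in $M=n^a$ is as follows.

| $p_1$ | Condition (1) | Rectangular cells | Arbitrary cells |
|---|---|---|---|
| $3/2$ | $a>3/4$ | $2/3$ | $1/2$ |
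| $6/5$ | cannot be met | $5/6$ | $2/3$ |

**Remark 2** (What is left open.) On the boundary $q(\sigma+1)=2$ we determine $\mathcal R(n,M)$ only up to a power of $\log n$. Our lower bounds cover both fixed and random partitions, but the partitions in Theorems 1 and 2 are random. We do not know whether a nonrandom partition attains $\rho(n,M)$ uniformly over $\mathcal F$.

We shall use the inequality
$$(nM)^{-\sigma/(\sigma+1)}\le n^{-2r}+M^{-2\sigma}, \tag{9}$$
whose left side is a weighted geometric mean of the two terms on the right. It shows that the third term of $\rho$ is dominated by the others when $q(\sigma+1)>2$.

## 3.1 Proof of the upper bound in Theorem 1

**Step 1.** *(Reductions.)* If $q\ge2$, decrease the $p_l$ until $2/(\sigma+1)<q<2$. This enlarges $\mathcal F$, and changes neither $a_*$ nor the order of $\rho$. We therefore assume $q<2$. The following lemma is proved in Appendix B.

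**Lemma 2** *For $f\in\mathcal F$ and $|j|=m$,*
$$\|\Delta_jf\|_\infty\le B,\qquad\|\Delta_jf\|_q\le C2^{-\sigma m}. \tag{10}$$
*For every $m$ and $\lambda>0$ there are numbers $\pi_j\in(0,1]$, $|j|=m$, not depending on $f$, such that*
$$T_j(\lambda)\le C\pi_j\lambda^{2-q}2^{-\sigma qm},\qquad\sum_{|j|=m}\pi_j^{\alpha}\le C_\alpha\quad\text{for all }\alpha>0. \tag{11}$$
*The constants do not depend on $m$ or $\lambda$.*

Let $\bar f$ be the average of $f$ over the cubes of the mixture. By (22) below, $\|f-\bar f\|_1\le C\sum_l2^{-bs_l}=o(n^{-5})$. The two sample distributions are thus $o(n^{-4})$ apart in total variation. For $n\ge B$, truncation to $[0,n]$ does not increase the error and bounds the loss by $n^2$.

Up to a factor two and a term $O(n^{-2})$, it therefore suffices to bound the risk at $\bar f$. Each block of $\bar f$ is either the corresponding block of $f$ or zero. Hence we may use Lemmas 1 and 2 together.

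**Step 2.** *(A threshold for each level.)* Put
$$m_0=\lfloor\log_2\min(M,k_n)\rfloor,\qquad R_0=2^{-2\sigma m_0}\asymp n^{-2r}+M^{-2\sigma}.$$
Then $2^{m_0}\le M$ and $2^{m_0}/n\le R_0$. By (6), $\gamma=q(\sigma+1/2)-1$ is positive. Let $\epsilon=\min(\gamma,1)/2$. For a level $m$ write $t=m-m_0$, and define
$$v_m=\frac{2^m}n\max\Big(1,\frac{2^m}M\Big),\qquad u_m=2^{-\sigma m}\min(2^{t/q},4^t),$$
$$\lambda_m^2=\begin{cases}2^tR_0,&t<0,\\ (1+t)v_m+2^{2\epsilon t}u_m^2,&t\ge0.\end{cases}$$
Since $\sigma\le1$ and $q\ge1$, these definitions give
$$\lambda_m^2\ge(1+t_+)v_m,\qquad\lambda_m\ge2^{\epsilon t_+}u_m,\qquad\lambda_m^2\le CR_0\,2^{4t_+}. \tag{12}$$

Take $\pi_j$ from Lemma 2 at the threshold $\min(1,\lambda_m)$. We claim that for $|j|=m$,
$$T_j(\lambda_m)\le C\pi_j^{1/6}\big(R_02^{-\epsilon|t|}+\psi_m\big), \tag{13}$$
where $\psi_m=0$ for $t<0$ and
$$\psi_m=\min\Big\{1,\frac{(1+t)4^m}{nM}\Big\}^{1-q/2}2^{-\sigma qm},\qquad t\ge0.$$

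For $t<0$ we have $(2^{-\sigma m}/\lambda_m)^q\le2^{3|t|}$. Combining (11) with $T_j(\lambda)\le\lambda^2$ gives
$$T_j(\lambda_m)\le C\lambda_m^2\big(\pi_j2^{3|t|}\big)^{1/6}=C\pi_j^{1/6}R_02^{-|t|/2}.$$

For $t\ge0$, use $T_j(\lambda_m)\le B^2T_j(\min(1,\lambda_m))$ and (11). The number $\lambda_m^2$ is at most the sum of
$$(1+t)2^m/n,\qquad 2^{2\epsilon t}u_m^2,\qquad (1+t)4^m/(nM).$$
Their contributions to $\min(1,\lambda_m)^{2-q}2^{-\sigma qm}$ are at most
$$(1+t)R_02^{-\gamma t},\qquad R_02^{-(2\gamma/q-\epsilon)t},\qquad\psi_m,$$
respectively. This proves (13). So far the case $q(\sigma+1)=2$ has not been excluded.

**Step 3.** *(Allocation of cells and observations.)* If $q(\sigma+1)>2$, then for $t\ge0$,
$$\psi_m\le(1+t)R_0\,2^{-(q(\sigma+1)-2)t}.$$
In this case put $m_*=m_0$.

If $q(\sigma+1)<2$, define the real number $m_*$ by $4^{m_*}=nM/\log n$. For $m\le m_*$ we have $1+t\le C\log n$, and therefore
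$$\psi_m\le C2^{-\sigma qm_*}\times\begin{cases}2^{-(2-q(\sigma+1))(m_*-m)},&m\le m_*,\\ 2^{-\sigma q(m-m_*)},&m>m_*.\end{cases}$$
The factor $2^{-\sigma qm_*}$ is the third term of $\rho=\rho(n,M)$.

In both cases there is $\epsilon'>0$ such that
$$T_j(\lambda_m)\le C\rho\,\kappa_j,\qquad\kappa_j=\pi_j^{1/6}\,2^{-\epsilon'\min(|m-m_0|,\,|m-m_*|)}.$$
By (11), $\sum_j\kappa_j^{1/7}\le C$. Choose $w_j=c\kappa_j^{1/7}$, with a constant $c$ so small that $\sum_jw_j\le1$.

Fix an odd $D\ge\max(15,8/\epsilon)$. Give block $j$ a sketch with weight $w_j$ and $N_j=\lfloor w_jM/(4D)\rfloor$ groups. If $N_j=0$, omit the sketch and estimate the block by zero. The mixture has at most $M/2+1\le M$ cells.

**Step 4.** *(Summing the risks.)* Use the threshold $\lambda^{(j)}=C_1w_j^{-3}\lambda_m$, where $C_1\ge1$ is a large constant. Then
$$T_j(\lambda^{(j)})\le C_1^2w_j^{-6}T_j(\lambda_m)\le Cw_j\rho .$$

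Suppose that $N_j\ge1$, so that $N_j\ge w_jM/(8D)$. The quantities in Lemma 1 satisfy
$$v\le Cw_j^{-2}v_m,\qquad u\le Cw_j^{-2}u_m. \tag{14}$$
For the second inequality, note that $K_j/N_j\le C2^t/w_j$, and that $(K_j/N_j)^{1/q}\le(K_j/N_j)^2$ whenever $u\ne0$.

By (12) and (14), Lemma 1 applies when $C_1$ is large. The last two terms of (3) are at most
$$CR_0\,2^{4t_+}w_j^{-6}\Big\{\exp\big(-cC_1^2w_j^{-4}(1+t_+)\big)+\big(w_j2^{-\epsilon t_+}\big)^{D/2}\Big\}\le Cw_jR_0 .$$

Suppose that $N_j=0$. Then $1\le2^m\le2^tM\le4D2^t/w_j$, and (10) gives
$$\|\Delta_jf\|_\infty\le K_j^{1/q}\|\Delta_jf\|_q\le Cw_j^{-2}u_m\le\lambda^{(j)}.$$
The error of the zero estimate therefore equals $T_j(\lambda^{(j)})$.

Every block thus has risk at most $Cw_j\rho$. The upper bound follows by orthogonality. □

**Remark 3** (Directly observed blocks.) Suppose that a set of blocks is observed directly, each with weight at least $w_0$, and let $n'=w_0n\ge3$. Run Steps 2–4 with $n'$ in place of $n$ and with $M=\infty$, treating the $w_j$ only as auxiliary numbers. Now $\psi_m=0$, $m_*=m_0$, $v\le v_m$ and $u=0$. We obtain thresholds for which the bounds (3) sum to at most $C(n')^{-2r}$. This holds also when $q(\sigma+1)=2$.

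## 3.2 Proof of Theorem 2

We make the reductions of Step 1 and may take $n$ large. Let $\Lambda$ denote a quantity $C(\log n)^C$ which may change from line to line and does not depend on $C_0$.

If $M<4$ or $N=0$, then $M\le\Lambda$ and (7) is trivial. Otherwise $H_1,H_2,D\le\Lambda$, and both $N$ and $2^{m_1}$ are at least $M/\Lambda$.

**Selection of the thresholds.** The event $n_2<n/4$ has probability at most $e^{-n/8}$ and is negligible. Condition on the first copy and on the observations labelled in it, with $n_2\ge n/4$. The remaining observations are i.i.d., with doubled label probabilities.

Let $g=\sum_ig_i\phi_i$ be a fixed element of the range of $\Delta_j$. We claim that
$$E\langle g,\tilde f_j-\Delta_jf\rangle^2\le\tau_j\|g\|_2^2,\qquad
\tau_j=\frac{2\|\Delta_jf\|_2^2}{N}1\{N<K\}+\frac{2BD\lceil K/N\rceil}{wn}. \tag{15}$$

Given the groups and signs, the mean of the inner product is
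$$K^{-1}\sum\zeta_i\zeta_{i'}(g_i\theta_{i'}+g_{i'}\theta_i),$$
where the sum is over pairs $i<i'$ in the same group. A given pair shares a group with probability at most $1/N$, and never if $N\ge K$. This gives the first term of $\tau_j$.

An observation in a cell of group $G$ contributes $\pm D(2wn_2)^{-1}\sum_{i\in G}\zeta_ig_i$ to the inner product. It falls in such a cell with probability at most $2wB\lceil K/N\rceil/(DK)$. Summing the second moments and averaging over the signs gives the second term.

Let $g^*$ be the candidate nearest to $\Delta_jf$, and let $\hat g$ be the selected one. Denote their distances from $\Delta_jf$ by $y$ and $x$, so that $y\le x$. Put
$$W=\max_{g\ne g^*}\frac{|\langle g-g^*,\tilde f_j-\Delta_jf\rangle|}{\|g-g^*\|_2},$$
where the maximum is over the candidates. The definition of $\hat g$ gives $x^2\le y^2+4xW$, and hence $x^2\le2y^2+16W^2$. By (15), $EW^2\le C\tau_j\log n$.

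For directly observed blocks, $\tau_j\le\Lambda/n$. For the other blocks, $K\le\sqrt{nM}$, and (10) gives $\|\Delta_jf\|_2^2\le C2^{-\sigma qm_1}\le\Lambda M^{-\sigma}$. There are at most $\Lambda$ blocks with $|j|\le m_2$.

The blocks beyond $m_2$ have total squared norm at most $C\sum_{m>m_2}(m+1)^{d-1}2^{-\sigma qm}$. Since $\sigma\le1$, the selection errors and the omitted blocks together contribute at most
$$\Lambda\big\{(nM)^{-\sigma/(\sigma+1)}+M^{-2\sigma}+(nM)^{-\sigma q/2}\big\}. \tag{16}$$

It remains to find a good threshold for each block. Rounding a threshold in $[n^{-1/2},1]$ up to a power of two multiplies the bound (3) by at most four, so the discreteness of the candidates can be ignored.

**Proof of (7).** As in (14), every block with $|j|=m\le m_2$ has $v\le\Lambda v_m$ and $u\le\Lambda u_m$. By (12) we can choose $\lambda=\Lambda\lambda_m\ge(\sqrt v+u)\log n$. The last two terms of (3) are then $O(n^{-2})$. By (13), the block has a candidate with risk at most
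$$\Lambda\big(R_02^{-\epsilon|t|}+\psi_m\big)+Cn^{-2}. \tag{17}$$

The function $m\mapsto(4^m/(nM))^{1-q/2}2^{-\sigma qm}$ is monotone. Evaluating it at $m_0$ and at $\frac12\log_2(nM)$ gives, for $m\le m_2$,
$$\psi_m\le\Lambda\big\{R_0(2^{m_0}/M)^{1-q/2}+(nM)^{-\sigma q/2}\big\}. \tag{18}$$
Now (9) and (16)–(18) imply (7).

**Proof of (8).** Here $2^{m_0}\asymp k_n$. We divide the blocks at the level $m_3=\lfloor\frac12\log_2(k_nM)\rfloor$.

For $m_3<m\le m_2$ we have $2^t\ge(M/k_n)^{1/2}$. By (18) and the definition of $a_*$, the terms (17) at these levels, together with (16), sum to at most
$$\Lambda n^{-2r}(M/n^{a_*})^{-c}.$$
This is $O(n^{-2r})$ when $C_0$ is large.

Since $m_1\ge\log_2M-C\log\log n$, a large $C_0$ also gives $m_1-m_3\ge\frac14\log_2(M/k_n)$. A block with $|j|\le m_3$ is observed directly through all the grids $J\ge j$ with $|J|=m_1$. Their total weight is
$$\frac1{4H_1}\binom{m_1-|j|+d-1}{d-1}\ge c\,\eta^{d-1}.$$
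By Remark 3, these blocks contribute at most $C(n\eta^{d-1})^{-2r}$. □

## 3.3 Proof of the upper bound in Proposition 1

Take the grid with
$$J_l=\Big\lfloor\frac{\sigma q}{s_lp_l}\log_2M\Big\rfloor .$$
By (5) it has at most $M$ cells. The blocks $j\le J$ are observed directly, and by Remark 3 they are estimated with total risk at most $Cn^{-2r}$. Their sum is $\prod_lE^l_{J_l}f$. By (22), the remaining squared error is at most
$$d\sum_l\|f-E^l_{J_l}f\|_2^2\le d\sum_lB^{2-p_l}\|f-E^l_{J_l}f\|_{p_l}^{p_l}\le C\sum_l2^{-J_ls_lp_l}\le CM^{-\sigma q}.\qquad\square$$

# A Lower bounds

We allow the estimator to see the cell of every observation, which can only help it.

## A.1 General setting

Let $R_1,\dots,R_K$ be the rectangles of grid $j$; in this appendix $K=2^{|j|}$. Let $g_i$ be the function $\prod_l\sin(2\pi x_l)$, transported affinely to $R_i$ and extended by zero. Then $\|g_i\|_2^2=2^{-d}/K$. Put
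$$f_\theta=1+\sum_i\theta_ig_i .$$

Suppose that $|\theta_i|\le\delta$ and that at most $2VK$ of the $\theta_i$ are nonzero. The difference in (4) is bounded by $2\pi\delta\min(1,2^{j_l}h)$ and is supported on a set of volume at most $4V$. Hence $f_\theta\in\mathcal F$ and $f_\theta\ge1/2$ whenever $\delta$ and all the numbers $\delta V^{1/p_l}2^{j_ls_l}$ are below a small constant.

For $x>0$ we use two choices of the parameters, with $\delta_0$ a small constant:

- *Dense:* $j_l=\lceil\sigma x/s_l\rceil$, $\ V=1/2$, $\ \delta=\delta_02^{-\sigma x}$.
- *Sparse*, for $\sigma q\le1$: $j_l=\lceil\sigma qx/(s_lp_l)\rceil$, $\ V=2^{-\lceil\sigma qx\rceil}$, $\ \delta=\delta_0$.

In both, $2^x\le K\le2^{x+d}$.

Let $\Pi$ denote averaging over the cells of $\mathcal Q$. Ignoring cells of volume zero, put
$$I_j=\sum_{i}\sum_{Q\in\mathcal Q}\frac{|Q\cap R_i|^2}{|Q|}.$$
Since $|g_i|\le1$ and $|Q\cap R_i|\le\min(|Q|,1/K)$,
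$$\sum_i\|\Pi g_i\|_2^2\le I_j\le\min(1,M/K). \tag{19}$$

## A.2 Proof of the lower bound in Theorem 1

**The first two terms.** Let the $\theta_i$ be independent, with density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$.

Let $\Gamma$ be the Gram matrix of the functions $\Pi g_i$. Its rank is at most $M$ and its trace is at most $I_j$. Given $\mathcal Q$, the information matrix of one observation is at most $2\Gamma$, because $f_\theta\ge1/2$.

The inequality of Van Trees (1968) bounds the Bayes error matrix from below by the inverse of the sum of the mean sample information and the prior information. Project the estimator on the affine span of the $f_\theta$. Given $\mathcal Q$, its Bayes risk is then at least
$$2^{-d}K^{-1}\operatorname{tr}\big(2n\Gamma+\pi^2\delta^{-2}\,\mathrm{Id}\big)^{-1}.$$
By the rank bound and Jensen's inequality, the overall Bayes risk is at least
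$$2^{-d}\max\Big\{\Big(1-\frac MK\Big)\frac{\delta^2}{\pi^2},\ \Big(\frac{2n\,EI_j}{K}+\frac{\pi^2}{\delta^2}\Big)^{-1}\Big\}. \tag{20}$$
The dense choice with $2^x=2M$ gives $cM^{-2\sigma}$. With $2^x=k_n$ it gives $cn^{-2r}$.

**The third term.** By (9) we may assume $q(\sigma+1)\le2$, and then $\sigma q\le1$. We may also take $n$ large. Use the sparse choice with $4^x=nM/\log n$.

Divide the $K$ indices into $VK$ sets of size $1/V$. Independently in each set, choose one index uniformly and give it the value $\pm\delta$ with a fair sign. Set the other $\theta_i$ to zero.

Bound the Kullback–Leibler divergence from the uniform density by the chi-square divergence. Given $\mathcal Q$, the mutual information between $\theta$ and the data is then at most
$$nE\|\Pi(f_\theta-1)\|_2^2\le n\delta^2VM/K.$$
The sets are independent, so the information per set is on average at most $n\delta^2M/K^2\le\delta_0^2\log n$.

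Each set has $2/V\ge n^c$ equally likely configurations. For small $\delta_0$, Fano's inequality shows that the average probability of misidentifying a configuration is at least $1/2$. Decode each set by the configuration nearest to $\hat f$. Every error then costs at least $c/K$ in squared $L_2$ loss. The risk is therefore at least
$$cV\asymp(\log n/(nM))^{\sigma q/2}.\qquad\square$$

## A.3 Proof of Theorem 3

The following lemma limits the number of grid shapes about which one partition can be informative.

**Lemma 3** *For every partition with at most $M$ cells and every $m\ge0$,*
$$\sum_{|j|=m}I_j\le C_d\,z^{d-1},\qquad z=1+(\log_2M-m)_++(d-1)\log_2(m+1).$$

*Proof.* Choose a cell $Q$ with probability $|Q|$, and then two independent uniform points in $Q$. Let $Z_l$ be the number of initial binary digits shared by their $l$th coordinates. Then $I_j=P(Z\ge j)$.

If $|Z|\ge m+t$, then $Z\ge j$ for some $j$ with $|j|=m+t$. By (19), for integers $t\ge0$,
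$$P(|Z|\ge m+t)\le(m+t+1)^{d-1}M2^{-m-t}\le(t+1)^{d-1}2^{z-t}. \tag{21}$$

The number of $j\le Z$ with $|j|=m$ is at most $(|Z|-m+1)_+^{d-1}$. The sum in the lemma is bounded by the expectation of this quantity. Values $|Z|-m<2z$ contribute at most $(2z+1)^{d-1}$. By (21), the other values contribute at most $\sum_t(t+1)^{2d-2}2^{-t/2}$. □

Now take
$$m=\Big\lceil\frac{\log_2(n\eta_n^{d-1})}{2\sigma+1}\Big\rceil.$$
Since $\eta_n\log n\ge\log\log n$, we have $m\asymp\log n$ and $z\le C\eta_n\log n$.

Parametrize the surface by $\beta_l=\sigma/s_l$, so that $\sum_l\beta_l=1$. Define $j(\beta)$ by $j_l=\lfloor m\beta_l\rfloor$ for $l<d$ and $|j|=m$. Each $j$ comes from a set of $(\beta_1,\dots,\beta_{d-1})$ of measure at most $m^{1-d}$. Lemma 3 gives
$$\int EI_{j(\beta)}\,d\beta\le C\eta_n^{d-1}.$$
By Fatou's lemma, for almost every $\beta$ there is a subsequence along which $EI_{j(\beta)}=O(\eta_n^{d-1})$.

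We have $j_l(\beta)s_l\le\sigma m+d$. Hence $\delta=\delta_02^{-\sigma m}$ is admissible, with no restriction on the number of nonzero $\theta_i$, whatever $p$ is. Along the subsequence, (20) is at least
$$c2^{-2\sigma m}\asymp(n\eta_n^{d-1})^{-2r}.\qquad\square$$

## A.4 Proof of the lower bound in Proposition 1

The term $n^{-2r}$ follows from Theorem 1. Since $d\ge2$ and $q\le2$, we have $\sigma q\le1$. Use the sparse prior of Section A.2 with $2^x=2^{d+1}M$.

For a rectangle $Q$, the integral $\int_Qg_i$ is a product of univariate integrals. It vanishes unless $Q$ has a vertex in the interior of $R_i$. There are at most $2^dM\le K/2$ vertices, so at least half of the $\theta_i$ have no effect on the distribution of the data.

Each of these is nonzero with probability $V$, and its sign is independent of the data. The Bayes risk is therefore at least $2^{-d-1}\delta^2V\asymp M^{-\sigma q}$. □

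## A.5 Proof of Proposition 2

We argue coordinate by coordinate, as Arias-Castro, Candès and Davenport (2013) do for adaptive sensing. Let the $\theta_i$ be independent, equal to $\delta$ with probability $V\le1/2$ and zero otherwise. Let $\Pi_k$ be the averaging operator of the $k$th partition.

Compare the laws of the records under $\theta_i=0$ and $\theta_i=\delta$, with the other coordinates fixed. By the chain rule and the chi-square bound, their Kullback–Leibler divergence is at most
$$2\delta^2E_{\theta_i=0}\sum_{k\le n}\|\Pi_kg_i\|_2^2 .$$
Average over the other coordinates and over $i$. Since $P(\theta_i=0)\ge1/2$, inequality (19) bounds the average by $4\delta^2nM/K^2$.

If this is at most $1/2$, Pinsker's inequality bounds the average total variation distance by $1/2$. The two-point bound in each rectangle $R_i$ then gives a Bayes risk of at least $cV\delta^2$.

The dense choice with $2^{(2\sigma+2)x}=nM$ gives the first term of the proposition. The second term matters only if $q(\sigma+1)<2$, and then $\sigma q<1$. It follows from the sparse choice with $4^x=nM$.

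In that case the prior leaves $\mathcal F$ only if more than $2VK$ coordinates are nonzero. This has probability at most $e^{-VK/3}=o(V)$, which is negligible because the estimator may be truncated to $[0,B]$. □

# B Auxiliary lemmas

## B.1 Proof of Lemma 1

If $\lambda>1$, then $\|\Delta_jf\|_2^2\le B^2T_j(\lambda)$, because $|\theta_i|\le B$. Let $\lambda\le1$. In one repetition write
$$Y_i-\theta_i=U_i+\xi_i,\qquad U_i=\sum_{i'\in G\setminus\{i\}}\zeta_i\zeta_{i'}\theta_{i'},$$
where $G$ is the group of $i$.

Given the groups and signs, $\xi_i$ is a centered sum of independent terms bounded by $2v$, with total variance at most $Bv$. By Bernstein's inequality,
$$P(|\xi_i|>y)\le2\exp\{-cy^2/(v(1+y))\}.$$

If $N\ge K$, then $U_i=0$. Otherwise two indices share a group with probability at most $(\lceil K/N\rceil-1)/(K-1)\le1/N$. Apply the union bound to the $i'$ with $|\theta_{i'}|>y$, and Chebyshev's inequality to the rest. This gives
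$$P(|U_i|>y)\le\frac1N\sum_{i'}\min(1,\theta_{i'}^2/y^2)\le\frac KN\,\frac{\|\Delta_jf\|_q^q}{y^q}.$$

Let $S_i=|\bar Y_i-\theta_i|$. If $S_i>y$, then either $|\xi_i|>y/2$ in some repetition, or $|U_i|>y/2$ in more than half of the repetitions. The variables $U_i$ are independent across repetitions. Hence, for $y\ge\lambda/2$,
$$P(S_i>y)\le2D\,e^{-cy\lambda/v}+\big(u/(2y)\big)^{D/2}.$$
Integrating this bound, and using $v\le\lambda^2$, we get
$$E\,S_i^2\,1\{S_i>\lambda/2\}\le C\lambda^2\big\{De^{-c\lambda^2/v}+(u/\lambda)^{D/2}\big\}.$$

If $S_i\le\lambda/2$, the error of the thresholded coefficient is at most $\frac32\min(|\theta_i|,\lambda)$. Otherwise it is at most $3S_i$. Averaging the squared errors over $i$ proves (3). □

## B.2 Proof of Lemma 2

Each factor of $\Delta_j$ is a contraction on every $L_p$, since its values are averages of $\pm f$ over a dyadic interval. This gives the first bound in (10).

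Let $i\ge1$ and $h=2^{-i}$. On a dyadic interval of length $2h$, the function $(E^l_i-E^l_{i-1})f$ equals $\pm\frac12$ times the average of $f(\cdot+he_l)-f$ over the left half. By Jensen's inequality, and then by summing over the levels,
$$\|(E^l_i-E^l_{i-1})f\|_{p_l}\le L2^{-is_l},\qquad\|f-E^l_{i-1}f\|_{p_l}\le C2^{-is_l}. \tag{22}$$
Thus $\|\Delta_jf\|_{p_l}\le C2^{-j_ls_l}$ for all $j$ and $l$.

For a probability vector $\beta$, put $1/q(\beta)=\sum_l\beta_l/p_l$. Hölder's inequality gives
$$\|\Delta_jf\|_{q(\beta)}\le C2^{-\sum_l\beta_ls_lj_l}. \tag{23}$$
The choice $\beta_l^0=\sigma/s_l$ proves the second bound in (10).

To prove (11), put
$$y=\sigma m+\log_2\lambda,\qquad z_l=s_lj_l+\log_2\lambda-qy/p_l .$$
Then $\sum_l\beta^0_lz_l=0$. Choose $l$ with $z_l=\max_iz_i$; this maximum is nonnegative. Let $\beta=(1-\epsilon_0)\beta^0+\epsilon_0e_l$, where the constant $\epsilon_0>0$ is so small that $q(\beta)\le2$ for every choice of $l$. By (23),
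$$T_j(\lambda)\le\lambda^{2-q(\beta)}\|\Delta_jf\|_{q(\beta)}^{q(\beta)}\le C\lambda^2\,2^{-qy-q(\beta)\epsilon_0z_l}\le C\lambda^{2-q}2^{-\sigma qm}\,2^{-\epsilon_0z_l}.$$
So we take $\pi_j=2^{-\epsilon_0\max_iz_i}$.

If $\max_iz_i\le x$, then $\sum_i\beta_i^0z_i=0$ forces $|z_i|\le Cx$ for every $i$. For fixed $m$ and $\lambda$, the number $z_i$ equals $s_ij_i$ plus a constant. Hence at most $C(1+x)^d$ indices $j$ satisfy $\max_iz_i\le x$. It follows that $\sum_{|j|=m}\pi_j^\alpha\le C_\alpha$, uniformly in $m$ and $\lambda$. □
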